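# Tight Regret Bounds for Heavy-Tailed Linear Bandits on Balls and Zonoids

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic linear bandits in dimension $d$ when each arm's reward law is only known to have a bounded central moment of order $1+\epsilon$, for some $\epsilon\in(0,1)$. The best known action-set-dependent regret bound, due to Tajdini, Scarlett and Jamieson, multiplies a design term by an entropy term. On the unit ball and the hypercube it gives $\tilde O(d^{\frac12+\frac{\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$. We prove new action-set-dependent upper and lower bounds. On the unit ball they show that the minimax regret is
$$\Theta\Big(\min\Big\{T,\ d^{\max\{\frac12,\frac{2\epsilon}{1+\epsilon}\}}\,T^{\frac1{1+\epsilon}}\Big\}\Big),$$
with no logarithmic factors unless $\epsilon=1/3$. The same rate holds on the operator-norm ball. For large $T$ it also holds, within a factor $\sqrt{\log d}$, on every zonoid, including the hypercube and the $\ell_r$ balls with $r\ge2$. The main tool is a sampling design that moves until the biases caused by clipping the rewards cancel. The number of samples needed for each stage of this search does not depend on the dimension, apart from logarithms when $\epsilon=1/3$ and the allocation of error among stages.

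## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks a vector from an action set and receives a noisy reward whose mean is linear in that vector. The classical theory assumes sub-Gaussian noise. Financial returns and network delays are far from sub-Gaussian, which motivates a model in which only a moment of order $1+\epsilon$ is bounded.

The usual remedy is to clip large observations, trading variance for bias. Existing analyses bound this bias by its worst case. They must therefore clip very lightly, and they pay the resulting variance in each of $d$ directions.

Tajdini, Scarlett and Jamieson [TSJ25] obtained the best known bounds of this kind, along with a lower bound of order $d^{\frac{2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}}$ on the hypercube and the ball. On both sets their upper and lower bounds differ by a power of $d$. They conjectured that the lower bound is the true rate, and asked how the rate depends on the geometry. We determine the rate on both sets and many others. On these sets the conjectured exponent is correct exactly when $\epsilon\ge1/3$.

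### 1.1 Problem Statement

Fix $\epsilon\in(0,1)$ and write
$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}>2,\qquad\text{so that }\ \frac1p+\frac1q=1 .$$
The action set $\mathcal A$ is a compact subset of a Euclidean space, and $d$ is the dimension of its affine hull. Each $x\in\mathcal A$ has an unknown reward law $\nu_x$ with mean $\langle x,\theta^\star\rangle$ and $p$-th absolute central moment at most $\upsilon$. In round $t$ the learner picks $x_t$ and observes a fresh sample from $\nu_{x_t}$. As in [TSJ25], $\|\theta^\star\|\le1$, all means lie in $[-1,1]$, and $(\mathcal A,\epsilon,\upsilon,T)$ are known. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A}\langle x,\theta^\star\rangle-\langle x_t,\theta^\star\rangle\Big),$$
and $R_T^*(\mathcal A)$ denotes its minimax value when $\upsilon=1$.

The noise law may depend arbitrarily on the arm, but it does not change with time. This covers i.i.d. noise and all the hard instances of [TSJ25], whose confidence bound is also derived for i.i.d. samples. Our upper bound uses this property in an essential way.

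We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. Constants in $\lesssim$, $\asymp$ and $\Theta$ depend only on $\epsilon$. All laws and selection rules are taken to be measurable. Finally,
$$\psi(d)=\begin{cases}d^{2/q-1/2}&\epsilon>1/3,\\ \log(ed)&\epsilon=1/3,\\ 1&\epsilon<1/3.\end{cases}$$

### 1.2 Contributions

- **A bias-cancelling estimator.** We estimate a $d$-dimensional parameter to Euclidean accuracy $r$ from $O(\psi(d)^qr^{-q}+dr^{-2})$ adaptive samples (Lemma 1). Clipping under a fixed design uses order $dr^{-q}$. For $\epsilon<1/3$, our leading term is the cost of estimating a single mean.
- **A new upper bound.** We obtain regret $O(\Gamma\psi(d)T^{1/p})$, where $\Gamma$ is a geometric parameter of the action set (Theorem 2). On the sets below, $\Gamma=\tilde O(\sqrt d)$, and $\psi(d)$ takes the place of the entropy factor $d^{1/q}$ of [TSJ25, Theorem 3]. The gain is polynomial in $d$ for every $\epsilon\in(0,1)$.
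- **A matching lower bound.** We give a lower bound in terms of a Rademacher width of the action set (Theorem 1).

**Table 1.** Coefficient of $T^{1/p}$ for large $T$. Earlier upper bounds omit logarithms. Ours omit only a factor $\log d$ at $\epsilon=1/3$.

| Paper | Action set | Upper bound | Lower bound |
|---|---|---|---|
| [SYKL18] | general | $d$ | |
| [TSJ25] | ball, hypercube | $d^{1/2+1/q}$ | $d^{2/q}$ |
| This paper | $\mathcal A$-dependent | $\Gamma\psi(d)$ | Theorem 1 |
| This paper | ball, operator-norm ball | $d^{\max\{1/2,2/q\}}$ | $d^{\max\{1/2,2/q\}}$ |
| This paper | every zonoid | $d^{\max\{1/2,2/q\}}\sqrt{\log d}$ | $d^{\max\{1/2,2/q\}}$ |

### 1.3 Related Work

Bubeck, Cesa-Bianchi and Lugosi [BCL13] introduced heavy-tailed multi-armed bandits, using truncation for upper bounds and rare large rewards for lower bounds. Linear versions were studied in [MY16, SYKL18, XWWZ20, TSJ25]. Zhao, Ito and Li [ZIL25] extended the finite-arm bound of [TSJ25] to adversarial losses. A recent paper on the quantum problem [WTW27] still lists the bounds of [TSJ25] as the classical benchmark. Regression without a variance is studied in [SZF20, TLSJ26], where the learner does not choose the covariates.

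Several of our ingredients are borrowed. Gaussian gradient estimates come from [NS17], and the use of a random iterate to find a near-stationary point comes from [GL13]. Shrinking the variance as the mean moves is the heat-equation martingale that underlies stochastic localization [Eld13]; see [IWIT22] for another use of the heat equation in optimization. We use a distance penalty as in [CO18], confidence boosting as in [HS16], and commitment on curved sets as in [RT10]. Hiding small inner products from the learner appears in the lower bounds of [DKWY20]. To our knowledge, using these tools to cancel clipping bias is new.

## 2 Lower Bounds

We use two families of instances. In the first, an arm with a smaller mean produces rarer and larger rewards, so a learner that has not found the direction of $\theta^\star$ sees only zeros. In the second, all large rewards have the same size. This extends the unit-ball argument of [TSJ25] to other sets.

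**Theorem 1.** *Let $W$ be a linear map into $\mathbb R^k$ with $\|Wx\|\le1$ on $\mathcal A$. Let $\xi$ be uniform on $\{\pm1\}^k$, and suppose that $w:=\mathbb E\max_{x\in\mathcal A}\langle Wx,\xi\rangle\ge1/2$. Put*
$$\bar T=\max\big\{T,\ k^{\max\{2,q/2\}}\max\{1,\|W\|_{\rm op}\}^q\big\}.$$
*Then*
$$R_T^*(\mathcal A)\ge\max\Big\{\frac{w}{56\sqrt q},\ \frac{w}{8\sqrt k}\Big(\frac{kw^2}{6}\Big)^{1/q}\Big\}\,T\,\bar T^{-1/q}.$$
*In particular, if $k=d$ and $w\gtrsim\sqrt d$, then $R_T^*(\mathcal A)\gtrsim d^{\max\{1/2,2/q\}}T\bar T^{-1/q}$.*

*Proof.* Take $\theta^\star=\Delta W^\top\xi$, and write $m(x)=\langle x,\theta^\star\rangle$ and $S(\xi)=\max_x\langle Wx,\xi\rangle$. Note that $w\le\sqrt k$. Both choices of $\Delta$ below satisfy $\Delta\sqrt k\max\{1,\|W\|_{\rm op}\}\le1/4$, so $\|\theta^\star\|\le1$ and $|m(x)|\le1/4$. Both reward laws have raw $p$-th moment at most $2^{-p}$, and hence central moment at most $1$. It suffices to show in each case that the regret averaged over $\xi$ is at least $\Delta Tw/2$.

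*First bound.* Let $\Delta=\bar T^{-1/q}/(28\sqrt q)$. The reward is $m(x)/|2m(x)|^q$ with probability $|2m(x)|^q$, and zero otherwise.

Let $x_t^0$ be the actions the policy takes when it is fed only zeros. They are independent of $\xi$. Let $\mathcal E$ be the event that all $T$ rewards are zero, so that $x_t=x_t^0$ on $\mathcal E$. A union bound over the time of the first nonzero reward, followed by Khintchine's inequality, gives
$$\mathbb P(\mathcal E^c)\le\sum_t\mathbb E|2m(x_t^0)|^q\le T(2\Delta\sqrt q)^q\le14^{-2}.$$

Let $U=S(\xi)-\frac1T\sum_t\langle Wx_t^0,\xi\rangle\ge0$, which has mean $w$. The Efron–Stein inequality gives $\operatorname{Var}S\le2$, so $\|U\|_{L^2}\le w+\sqrt2+1\le7w$. By Cauchy–Schwarz, the average regret is at least
$$\Delta T\,\mathbb E[U\mathbf 1_{\mathcal E}]\ge\Delta T\,(w-7w/14)=\Delta Tw/2 .$$

*Second bound.* Let $\rho=kw^2/(6\bar T)$, $a=\rho^{1/q}/2$ and $\Delta=a/(2\sqrt k)$, so that $|m(x)|\le a/2$. The reward is $\pm a/\rho$ with probability $\frac\rho2(1\pm m(x)/a)$, and zero otherwise.

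Flipping $\xi_i$ changes $m(x)$ by $2\Delta|(Wx)_i|$. Bounding KL by $\chi^2$, the two reward laws have divergence at most $\frac{4\rho}{3k}(Wx)_i^2$. Let $P_\xi$ be the law of the history $\mathcal H$, and let $\xi^{(i)}$ be $\xi$ with coordinate $i$ flipped. The chain rule gives
$$\sum_i\mathrm{KL}(P_\xi\,\|\,P_{\xi^{(i)}})\le\frac{4\rho T}{3k}\le\frac{2w^2}9 .$$

Fix the other coordinates $\xi_{-i}$, and let $f_\pm$ be the densities of $\mathcal H$ when $\xi_i=\pm1$. Then
$$\mathbb E\big[\mathbb E[\xi_i\mid\mathcal H,\xi_{-i}]^2\,\big|\,\xi_{-i}\big]=\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int\big(\sqrt{f_+}-\sqrt{f_-}\big)^2,$$
which is at most the KL divergence in either direction. By Jensen's inequality, $\mathbb E\|\mathbb E[\xi\mid\mathcal H]\|^2\le2w^2/9$. Hence $\mathbb E\langle Wx_t,\xi\rangle\le w/2$ for every $t$, as required. ∎

## 3 Proposed Algorithm and Upper Bounds

Call a closed convex set $K\subseteq\mathbb R^k$ **roomy** if $\mathbb E\operatorname{dist}(Z,K)^2\le10^{-4}$. We first solve a regression problem on such a set.

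**Lemma 1.** *Let $K\subseteq\mathbb R^k$ be roomy, with $k\le d$. Suppose that pulling $z\in K$ returns a fresh sample from a fixed law with mean $c+\langle\vartheta,z\rangle$ and raw $p$-th moment at most $1$, where $c$ and $\vartheta$ are unknown. For $r\in(0,1]$ and $\delta\in(0,1/2]$, there is a procedure that always makes*
$$\lesssim\big(\psi(d)^qr^{-q}+dr^{-2}\big)\log(1/\delta)$$
*pulls and returns $\hat\vartheta$ with $\|\hat\vartheta-\vartheta\|\le r$ with probability at least $1-\delta$.*

The procedure repeatedly refines a pilot estimate $\vartheta_0$ satisfying $\|\vartheta-\vartheta_0\|\le R\le2$. Let $\Pi$ be the projection onto $K$, and for $j\ge0$ put
$$\tau_j=2^jR/100,\qquad A_j=2^{j+2}.$$
A **level-$j$ query** at $z\in\mathbb R^k$ pulls $\Pi z$ exactly $\lceil\tau_j^{-q}\rceil$ times. It clips each reward to $[-\tau_j^{1-q},\tau_j^{1-q}]$, forms the average $\bar y$, and returns
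$$Q_j(z)=\frac{\bar y-\langle\vartheta_0,\Pi z\rangle}{R}+\|z-\Pi z\|.$$
A **design** is a pair $(\mu,s)\in\mathbb R^k\times[\frac12,1]$. A **level-$j$ probe** of the design draws a fresh $Z$ and returns $(Y,Z)$, where
$$Y=\frac{Q_j(\mu+\sqrt sZ)-Q_j(\mu-\sqrt sZ)}{2\sqrt s}.$$

The vector $YZ$ is a biased estimate of $(\vartheta-\vartheta_0)/R$. Higher levels use fewer pulls but can have larger bias. Algorithm 1 uses a design with small bias at level $j-1$ to find one with small bias at level $j$.

> **Algorithm 1: one refinement of $(\vartheta_0,R)$.**
>
> Let $J\ge0$ be the least integer with $2^J\ge\min\{\sqrt d,1/R\}$. For $1\le j\le J$, set
> $$\alpha_j=\frac{2^{j(1-q/4)}}{\sum_{i=1}^J2^{i(1-q/4)}},\qquad N_j=\Big\lceil\frac{2^{30}A_j^4}{\alpha_j^3}\Big\rceil,\qquad\eta_j=\frac{\sqrt{\alpha_j/N_j}}{4A_j}.$$
> Let $\mathcal D_0=(0,1)$. For $j=1,\dots,J$:
>
> 1. Start at $(\mu,s)=(0,1)$ and draw $I$ uniformly from $\{0,\dots,N_j-1\}$.
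> 2. Repeat $I$ times:
>    - Toss a fair coin. On heads, probe $\mathcal D_{j-1}$ at level $j-1$ and set $X=\eta_jY$. On tails, probe $(\mu,s)$ at level $j$ and set $X=-\eta_jY$.
>    - With $\zeta=X\mathbf 1\{|X|\le1/4\}$ and that probe's $Z$, update $\mu\leftarrow\mu+\zeta Z$ and $s\leftarrow s-\zeta^2$.
>    - If $s<1/2$, abort and return $\vartheta_0$.
> 3. Set $\mathcal D_j=(\mu,s)$.
>
> Let $\hat u$ be the average of $YZ$ over $2000\,dA_J^2$ level-$J$ probes of $\mathcal D_J$. Return $\vartheta_0+R\hat u$.

*Proof sketch of Lemma 1.* At each level, the bias is, up to sign, the gradient in $\mu$ of a fixed function that is bounded above. Step 2 performs approximate stochastic gradient ascent on this function, so it finds a design where the gradient is small. Ordinarily, the noise in the steps would contribute a Laplacian term that grows with $d$. The decrease in $s$ cancels that term. Only the final average uses a number of probes proportional to $d$, and it runs at the cheapest level. The full proof is in Appendix A.1.

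We now return to bandits. A **chart** of a nonempty compact convex set $F$ is an affine map $z\mapsto x_F+B_Fz$, defined on $\mathbb R^k$ for some $k\le d$, under which the preimage of $F$ is roomy. A singleton has the chart $B_F=0$. Write $\max_F\theta=\max_{x\in F}\langle x,\theta\rangle$ and $\operatorname{osc}_F\theta=\max_{x,x'\in F}\langle x-x',\theta\rangle$.

**Definition 1.** A number $\Gamma\ge\sqrt d$ is **admissible** for $\mathcal A$ if $\operatorname{conv}\mathcal A$ belongs to a family of sets with charts that has the following property. For every member $F$, vector $v$ and $\lambda\ge1$, there is a member $F'=\mathrm{Elim}(F,v,\lambda)\subseteq F$ such that
$$\|B_F^\top\theta-v\|\le1\quad\Longrightarrow\quad\max\nolimits_F\theta-\max\nolimits_{F'}\theta\le\Gamma/\lambda\quad\text{and}\quad\operatorname{osc}_{F'}\theta\le\Gamma\lambda. \tag{1}$$

Elimination is thus allowed to discard the optimal arm at a small loss. This freedom lets us keep the active set in a convenient family, such as the faces of a cube.

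To pull a point $x\in\operatorname{conv}\mathcal A$, we draw an arm from a fixed distribution on $\mathcal A$ with mean $x$. We also divide all rewards by $1+\upsilon^{1/p}$. Every point of $\operatorname{conv}\mathcal A$ then has a fixed reward law with raw $p$-th moment at most $1$.

> **Algorithm 2: phased elimination.**
>
> Set $r_0=\psi(d)T^{-1/q}$. If $\Gamma r_0>1$, play arbitrarily. Otherwise let $L=\lfloor\log_2(1/(\Gamma r_0))\rfloor$ and $F_{L+1}=\operatorname{conv}\mathcal A$. For $i=L,L-1,\dots,0$:
>
> 1. Apply Lemma 1 in the chart of $F_{i+1}$, with $r_i=2^ir_0$ and $\delta_i=2^{-(i+1)q}$, to obtain $\hat\vartheta_i$.
> 2. Set $F_i=\mathrm{Elim}(F_{i+1},\hat\vartheta_i/r_i,2^{iq/2})$.
>
> Then keep playing any point of $F_0$. Stop as soon as $T$ pulls have been made.

**Theorem 2.** *If $\Gamma$ is admissible for $\mathcal A$, then for every $T$, Algorithm 2 satisfies*
$$R_T\lesssim(1+\upsilon^{1/p})\,\Gamma\,\psi(d)\,T^{1/p}.$$

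*Proof sketch.* Phase $i$ lowers the best available mean by at most $\Gamma r_02^{-i(q/2-1)}$. Its exploration cost is of order $(i+1)T$ times this quantity. Both series converge because $q>2$. The full proof is in Appendix A.2.

**Remark 1.** Every action set has an admissible $\Gamma$. By John's theorem, every compact convex $F$ has a chart onto its affine hull whose preimage has diameter at most $12d^{3/2}$, unless $F$ is a point. Keeping the points whose estimated value is within $12d^{3/2}$ of the best gives (1) with $\Gamma=24d^{3/2}$. This crude value does not improve on [TSJ25]. Both guarantees are known before play, so the learner can run whichever algorithm has the smaller one.

**Computational complexity.** Apart from its pulls, a probe needs two projections and $O(d)$ arithmetic operations. The projections are explicit for the ball and the hypercube, and no cover of the action set is needed. We have not optimized the numerical constants.

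### 3.1 Special Cases of the Action Set

We will use the following fact, obtained by integrating the tail:
$$\mathbb P(V>x)\le e^{-x^2/2}\ \text{ for all }x\ge0\quad\Longrightarrow\quad\mathbb E(V-t)_+^2\le2e^{-t^2/2}\ \text{ for all }t\ge0. \tag{2}$$

**Unit ball.** The family consists of the ball and its singletons. For the ball, use the chart $z\mapsto z/t$ with $t=6\sqrt d$. Its preimage is roomy by Gaussian concentration and (2), applied to $V=\|Z\|-\sqrt d$.

Put $\hat\theta=tv$, so that the premise of (1) reads $\|\theta-\hat\theta\|\le t$. If $\|\hat\theta\|\le t\lambda$, keep the whole ball, whose oscillation is $2\|\theta\|\le4t\lambda$. Otherwise keep only $\hat\theta/\|\hat\theta\|$, which loses
$$\|\theta\|-\frac{\langle\hat\theta,\theta\rangle}{\|\hat\theta\|}\le\frac{\|\theta-\hat\theta\|^2}{2\|\hat\theta\|}\le\frac t{2\lambda}.$$
Thus $\Gamma=24\sqrt d$ is admissible. Theorem 1 applies with $W=I$ and $w=\sqrt d$, and $R_T\le2T$ always holds.

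**Corollary 1.** *For the unit ball, all $d,T\ge1$ and $\epsilon\ne1/3$,*
$$R_T^*(\mathcal A)\asymp\min\Big\{T,\ d^{\max\{\frac12,\frac{2\epsilon}{1+\epsilon}\}}T^{\frac1{1+\epsilon}}\Big\}.$$
*For $\epsilon=1/3$, the same holds with an extra factor $\log(ed)$ in the upper bound.*

**Zonoids.** A zonoid is a limit of Minkowski sums of segments. Examples are the hypercube (including the action set of [TSJ25, Theorem 1]), the permutahedron of rankings, and the $\ell_r$ balls for $2\le r\le\infty$ [Bol69]. The class is closed under products, sums and linear images. Appendix B shows that the dimension alone essentially determines the rate.

**Corollary 2.** *Let $\operatorname{conv}\mathcal A$ be any zonoid of dimension $d\ge2$. Then*
$$d^{\max\{1/2,2/q\}}\,T^{1/p}\ \lesssim\ R_T^*(\mathcal A)\ \lesssim\ \sqrt{d\log d}\;\psi(d)\,T^{1/p}.$$
*The upper bound holds for all $T$, and the lower bound for all sufficiently large $T$.*

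**Operator-norm ball.** The unit operator-norm ball is the convex hull of the orthogonal matrices. It is also treated in Appendix B.

**Corollary 3.** *Corollary 1 also holds for the $n\times n$ orthogonal matrices and for their convex hull, with $d=n^2$.*

**Remark 2.** These rates cannot be obtained by evaluating [TSJ25, Theorem 3] more carefully. Up to logarithms, that bound is $(\beta^{-1}+\min\{d,\log|\mathcal A|\}^{1/q})M^{1/p}T^{1/p}$. Here, for some distribution of $x$ on $\mathcal A$ and $\Sigma=T^{-2/q}I+\mathbb E[xx^\top]$,
$$M\ge\max_{a\in\mathcal A}\big(\mathbb E|a^\top\Sigma^{-1}x|^p+\beta^p\|a\|_{\Sigma^{-1}}^p\big).$$
Take $\theta=W^\top\xi$ and let $a$ be its best arm. Then
$$\langle a,\theta\rangle=\mathbb E_x[(a^\top\Sigma^{-1}x)\langle x,\theta\rangle]+T^{-2/q}a^\top\Sigma^{-1}\theta.$$
Averaging over $\xi$ and using the Hölder and Khintchine inequalities gives
$$w\le M^{1/p}\big(\sqrt q+\beta^{-1}T^{-1/q}\sqrt k\|W\|_{\rm op}\big).$$
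Also $\log|\mathcal A|\ge w^2/2$. All the sets above have $w\gtrsim\sqrt d$. For any $\beta$, that bound is therefore either at least linear in $T$ or at least of order $d^{1/2+1/q}T^{1/p}$.

## 4 Conclusion

When each arm has a fixed reward law, the learner can move its design until the clipping bias cancels. This determines the minimax regret on Euclidean balls, operator-norm balls and zonoids, up to the logarithms stated above, and reveals a change of exponent at $\epsilon=1/3$. We do not improve the worst-case upper bound over all action sets, and our upper bound does not cover reward laws that change with time. It remains open whether the factor $\sqrt{\log d}$ for zonoids and the factor $\log d$ at $\epsilon=1/3$ are needed.

## References

- [BCL13] S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- [Bol69] E. Bolker. A class of convex bodies. *Trans. AMS*, 1969.
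- [CO18] A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
- [DKWY20] S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- [Eld13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- [GL13] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.
- [HS16] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- [IWIT22] H. Iwakiri, Y. Wang, S. Ito, A. Takeda. Single loop Gaussian homotopy method for non-convex optimization. arXiv:2203.05717.
- [Lew78] D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Math.*, 1978.
- [MY16] A. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. *ICML*, 2016.
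- [NS17] Y. Nesterov, V. Spokoiny. Random gradient-free minimization of convex functions. *Found. Comput. Math.*, 2017.
- [RT10] P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. *Math. Oper. Res.*, 2010.
- [SYKL18] H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. *NeurIPS*, 2018.
- [Sza76] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- [SZF20] Q. Sun, W. Zhou, J. Fan. Adaptive Huber regression. *JASA*, 2020.
- [TLSJ26] A. Tajdini, J. Lee, J. Scarlett, K. Jamieson. Optimal linear regression without a variance. arXiv:2611.27983.
- [TSJ25] A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
- [WTW27] Y. Wu, V. Tan, X. Wang. Quantum heavy-tailed bandits: improved dimension dependence and lower bounds. arXiv:2612.43546.
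- [XWWZ20] B. Xue, G. Wang, Y. Wang, L. Zhang. Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. *IJCAI*, 2020.
- [ZIL25] C. Zhao, S. Ito, S. Li. Heavy-tailed linear bandits: adversarial robustness, best-of-both-worlds, and beyond. arXiv:2508.13679.

## A Upper Bound Proofs

### A.1 Proof of Lemma 1 (Estimator)

We first analyze Algorithm 1, assuming that $u=(\vartheta-\vartheta_0)/R$ has norm at most $1$. Put $a_j=\tau_j/R=2^j/100$. With $\bar y$ the clipped average in a level-$j$ query at $z$, define
$$b_j(z)=\frac{c+\langle\vartheta,\Pi z\rangle-\mathbb E\bar y}{R},\qquad\omega(z)=\|z-\Pi z\|-\langle u,z-\Pi z\rangle,\qquad h_j=b_j-\omega.$$
These are fixed functions because the reward laws are fixed, and
$$\mathbb EQ_j(z)=c/R+\langle u,z\rangle-h_j(z). \tag{3}$$
Both $\Pi$ and $\mathrm{id}-\Pi$ are $1$-Lipschitz. Hence $\omega$ is $2$-Lipschitz and $0\le\omega\le2\operatorname{dist}(\cdot,K)$.

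Let $H_j(\mu,s)=\mathbb Eh_j(\mu+\sqrt sZ)$ for $s>0$. Its gradient in $\mu$ is
$$\nabla H_j(\mu,s)=s^{-1/2}\,\mathbb E[h_j(\mu+\sqrt sZ)Z]. \tag{4}$$

**Lemma 2.** *For every design $(\mu,s)$ and level-$j$ probe $(Y,Z)$ of it:*

1. *$\mathbb E[YZ]=u-\nabla H_j(\mu,s)$.*
2. *$\|Y\|_{L^4}\le A_j$.*
3. *$\operatorname{Var}h_j(\mu+\sqrt sZ)\le A_j^2$.*
4. *$\sup H_j-H_j(0,1)\le A_j$, and $\|\nabla H_0(0,1)\|\le0.03$.*

*Proof.* Write $\tau=\tau_j$ and $\Lambda=\tau^{1-q}$. Clipping at $\Lambda$ changes the mean by at most $\Lambda^{1-p}=\tau$, so $|b_j|\le a_j$. A clipped reward has variance at most $\Lambda^{2-p}=\tau^{2-q}$, and fourth central moment at most $4\Lambda^2\tau^{2-q}=4\tau^{4-3q}$. An average of $m\ge\tau^{-q}$ clipped rewards therefore has fourth central moment at most
$$3\tau^{4-2q}/m^2+4\tau^{4-3q}/m^3\le7\tau^4.$$
Thus $\|Q_j(z)-\mathbb EQ_j(z)\|_{L^4}\le2a_j$ for every $z$.

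Part 1 follows from (3), (4) and the symmetry of $Z$.

For part 2, let $g(z)=\langle u,\Pi z\rangle+\|z-\Pi z\|$, which is $2$-Lipschitz. The bounds above give $\|Q_j(z)-c/R-g(z)\|_{L^4}\le3a_j$. The function
$$G(Z)=\frac{g(\mu+\sqrt sZ)-g(\mu-\sqrt sZ)}{2\sqrt s}$$
is odd and $2$-Lipschitz. The Gaussian Poincaré inequality, $\operatorname{Var}f(Z)\le\mathbb E\|\nabla f(Z)\|^2$, gives $\mathbb EG^2\le4$ and $\operatorname{Var}(G^2)\le16\,\mathbb EG^2\le64$. Hence $\|G\|_{L^4}\le3$, and $\|Y\|_{L^4}\le3+3\sqrt2a_j\le A_j$.

For part 3, the same inequality applied to $\omega$ bounds the standard deviation by $a_j+2\le A_j$.

For part 4, we have $h_j\le a_j$ everywhere. Since $K$ is roomy, $\|h_j(Z)\|_{L^2}\le a_j+0.02$. This bounds both $|H_j(0,1)|$ and, by (4), $\|\nabla H_j(0,1)\|$. Both claims follow. ∎

The next lemma has no dependence on the dimension, although $X$ may depend on $Z$ arbitrarily.

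**Lemma 3.** *Let $(\mu,s)$ be a design. Let $(X,Z)$ be jointly distributed, with $X$ real and $Z$ standard Gaussian, and let $\zeta=X\mathbf 1\{|X|\le1/4\}$. Then*
$$\mathbb EH_j(\mu+\zeta Z,s-\zeta^2)\ge H_j(\mu,s)+\langle\nabla H_j(\mu,s),\mathbb E[XZ]\rangle-8A_j\|X\|_{L^4}^2 .$$

*Proof.* Expand $\phi(z)=h_j(\mu+\sqrt sz)$ into its Hermite components $\phi_n$ of degree $n$. By (4) and Lemma 2,
$$\phi_0=H_j(\mu,s),\qquad\phi_1(z)=\sqrt s\,\langle\nabla H_j(\mu,s),z\rangle,\qquad\sum_{n\ge1}\|\phi_n(Z)\|_{L^2}^2\le A_j^2.$$
Mehler's formula states that for $|\rho|<1$ and a standard Gaussian $Z'$,
$$\mathbb E\phi\big(\rho z+\sqrt{1-\rho^2}Z'\big)=\sum_n\rho^n\phi_n(z).$$
It holds at every $z$, being Parseval's identity for $\phi$ and the bounded density of $N(\rho z,(1-\rho^2)I)$ with respect to $N(0,I)$. Taking $z=Z$ and $\rho=\zeta/\sqrt s$ gives
$$H_j(\mu+\zeta Z,s-\zeta^2)=H_j(\mu,s)+\zeta\langle\nabla H_j(\mu,s),Z\rangle+\sum_{n\ge2}\rho^n\phi_n(Z).$$

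Here $|\rho|\le1/2$ and $\rho^2\le2X^2$. By Cauchy–Schwarz, the last sum has expected absolute value at most
$$2\|X\|_{L^4}^2\sum_{n\ge2}2^{2-n}\|\phi_n(Z)\|_{L^2}\le\tfrac4{\sqrt3}A_j\|X\|_{L^4}^2 .$$
Moreover, $|X-\zeta|\le4X^2$ and $\|\nabla H_j(\mu,s)\|\le\sqrt2A_j$. Replacing $\zeta$ by $X$ in the linear term therefore costs at most $4\sqrt2A_j\|X\|_{L^4}^2$. Finally, $4/\sqrt3+4\sqrt2<8$. ∎

**Bias of the designs.** Let $\beta_j=\nabla H_j(\mathcal D_j)$. Condition on reaching level $j$ without aborting, and on $\mathcal D_{j-1}$. Drop the index $j$ from $A,N,\eta,\alpha$.

For the analysis, run the walk for all $N$ steps, freezing it if $s<1/2$. Let $(\mu_n,s_n)$ be its state after $n$ steps; note that $s_n\ge7/16$ always. Let $\mathcal G_n=\{s_n\ge1/2\}$ and $v_n=\nabla H_j(\mu_n,s_n)$. On $\mathcal G_n$, conditionally on the past, the next $Z$ is standard Gaussian, and Lemma 2 gives
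$$\mathbb E[XZ]=\tfrac\eta2\big((u-\beta_{j-1})-(u-v_n)\big)=\tfrac\eta2(v_n-\beta_{j-1}),\qquad\|X\|_{L^4}\le\eta A .$$

Sum Lemma 3 over the steps. Using part 4 of Lemma 2 and $N\eta^2A^2=\alpha/16$,
$$\frac\eta2\sum_{n<N}\mathbb E\big[\mathbf 1_{\mathcal G_n}\langle v_n,v_n-\beta_{j-1}\rangle\big]\le A+8N\eta^2A^3\le2A .$$
Since $\langle v,v-\beta\rangle\ge\frac12(\|v\|^2-\|\beta\|^2)$, it follows that
$$\frac1N\sum_{n<N}\mathbb E\big[\mathbf 1_{\mathcal G_n}\|v_n\|^2\big]\le\|\beta_{j-1}\|^2+\frac{32A^2}{\sqrt{N\alpha}}\le\|\beta_{j-1}\|^2+10^{-3}\alpha .$$
Because $I$ is uniform, the left side equals $\mathbb E[\|\beta_j\|^2\mathbf 1\{\text{level }j\text{ does not abort}\}]$.

Also $\mathbb E[1-s_N]\le N\eta^2A^2$, so level $j$ aborts with probability at most $\alpha/8$ by Markov's inequality. Let $\mathcal G$ be the event that no level aborts. Since the $\alpha_j$ sum to at most $1$, induction gives
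$$\mathbb P(\mathcal G^c)\le\tfrac18,\qquad\mathbb E\big[\|\beta_J\|^2\mathbf 1_{\mathcal G}\big]\le0.03^2+10^{-3}\le2\cdot10^{-3}.$$

**Accuracy of one refinement.** Given $\mathcal D_J$, the final probes are i.i.d. They satisfy $\mathbb E[YZ]=u-\beta_J$ and
$$\mathbb E\|YZ\|^2\le A_J^2(\mathbb E\|Z\|^4)^{1/2}\le\sqrt3\,dA_J^2.$$
Hence $\mathbb E[\|\hat u-u\|^2\mathbf 1_{\mathcal G}]\le3\cdot10^{-3}$. By Markov's inequality, the output is within $R/6$ of $\vartheta$ with probability at least $1-\frac18-0.108>\frac34$.

**Cost of one refinement.** We have $2^JR\le2$, so $\tau_j\le1$ for all $j\le J$. A probe at level $j$ or $j-1$ therefore uses $\lesssim2^{-jq}R^{-q}$ pulls. Let $\Xi=\sum_{j=1}^J2^{j(1-q/4)}$. The walks use
$$\lesssim R^{-q}\sum_{j=1}^J2^{j(4-q)}\alpha_j^{-3}=\Xi^4R^{-q}$$
pulls. Since $2^J\le2\sqrt d$, we have $\Xi^4\lesssim\psi(d)^q$ in each of the cases $q<4$, $q=4$ and $q>4$.

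The final average uses
$$\lesssim d\,2^{J(2-q)}R^{-q}\le\max\{d^{2-q/2}R^{-q},\,dR^{-2}\}$$
pulls, and $d^{2-q/2}\le\psi(d)^q$. The total is $\lesssim\psi(d)^qR^{-q}+dR^{-2}$, whether or not the pilot is accurate.

**Boosting and iterating.** Run Algorithm 1 independently $\lceil8\log(1/\delta')\rceil$ times. Select an output that lies within $R/3$ of more than half of the outputs, or any output if there is none. By Hoeffding's inequality, with probability at least $1-\delta'$ more than half of the outputs are within $R/6$ of $\vartheta$. On that event a qualifying output exists, and every qualifying output is within $R/2$ of $\vartheta$.

All means on $K$ lie in $[-1,1]$. Since $K$ is roomy,
$$\|\vartheta\|\le\|c+\langle\vartheta,Z\rangle\|_{L^2}\le1+0.01\|\vartheta\|.$$
We may therefore start from $\vartheta_0=0$ and $R=2$, and halve $R$ until it is at most $r$. Use $\delta'=2^{-l}\delta$ in the $l$-th halving from the end, for $l\ge1$. That halving has $R>2^{l-1}r$, so the costs sum to the claimed bound. The failure probabilities sum to at most $\delta$. ∎

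### A.2 Proof of Theorem 2 (Regret Bound)

We work with the normalized rewards, whose parameter is $\theta=\theta^\star/(1+\upsilon^{1/p})$. Put $\Delta=\Gamma r_0$. We must show that the regret is $\lesssim T\Delta$. This is trivial if $\Delta>1$, so assume $\Delta\le1$. For the analysis, let the phases continue past time $T$ if necessary.

Each $r_i$ is at most $1/\Gamma\le d^{-1/2}$, so $dr_i^{-2}\le d^{2-q/2}r_i^{-q}\le\psi(d)^qr_i^{-q}$. By Lemma 1, phase $i$ therefore has length at most
$$n_i\lesssim(i+1)2^{-iq}T.$$

Say that phase $i$ succeeds if $\|\hat\vartheta_i-B_{F_{i+1}}^\top\theta\|\le r_i$. Given the past, it fails with probability at most $\delta_i$. If it succeeds, then (1) applied to $\theta/r_i$ gives
$$\max\nolimits_{F_{i+1}}\theta-\max\nolimits_{F_i}\theta\le\Delta2^{i(1-q/2)},\qquad\operatorname{osc}_{F_i}\theta\le O_i:=\Delta2^{i(1+q/2)}.$$
By the choice of $L$, also $\operatorname{osc}_{F_{L+1}}\theta\le2\le O_{L+1}$.

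Let $C=\sum_{i\ge0}2^{i(1-q/2)}$, which is finite because $q>2$. If phases $L,\dots,i$ all succeed, every point of $F_i$ has gap at most $C\Delta+O_i$. If phase $i$ is the first to fail, all later points still lie in $F_{i+1}$. Hence the regret is at most
$$T(C\Delta+O_0)+\sum_{i=0}^L(n_i+T\delta_i)O_{i+1}\ \lesssim\ T\Delta\Big(1+\sum_{i\ge0}(i+1)2^{i(1-q/2)}\Big)\ \lesssim\ T\Delta .\qquad∎$$

## B Proofs for the Special Action Sets

### B.1 Proof of Corollary 2 (Zonoids)

For a finite measure $\pi$ on the unit sphere of $\mathbb R^k$, let
$$\mathcal Z(\pi)=\Big\{\int f(e)\,e\,d\pi(e):|f|\le1\Big\}.$$
This is a zonoid with support function $\alpha\mapsto\int|\langle e,\alpha\rangle|\,d\pi$. By Lewis's theorem [Lew78], every zonoid of dimension $k\ge1$ can be written as $F=x_0+M\mathcal Z(\pi)$, where $M$ is linear and injective and $\int ee^\top d\pi=I_k$. In this representation $\pi$ has mass $k$, and Cauchy–Schwarz gives
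$$\Big\|\int f(e)\,e\,d\pi\Big\|^2\le\int f^2\,d\pi. \tag{5}$$

**Charts.** Use the family of all zonoids contained in $\operatorname{conv}\mathcal A$. For $F$ as above, take the map $z\mapsto x_0+Mz/t$ with $t=\sqrt{2\log(2\cdot10^4d)}$. The preimage of $F$ is $t\mathcal Z(\pi)$.

In the identity $z=\int\langle e,z\rangle e\,d\pi$, clipping $\langle e,z\rangle$ to $[-t,t]$ produces a point of $t\mathcal Z(\pi)$. By (5) and (2),
$$\mathbb E\operatorname{dist}(Z,t\mathcal Z(\pi))^2\le\int\mathbb E(|\langle e,Z\rangle|-t)_+^2\,d\pi\le2ke^{-t^2/2}\le10^{-4}.$$

**Elimination.** Put $\alpha=M^\top\theta$ and $\hat\alpha=tv$, so that $\|\alpha-\hat\alpha\|\le t$. Let $\kappa=t\lambda/\sqrt d$ and $S=\{e:|\langle e,\hat\alpha\rangle|>\kappa\}$. Fix the coefficients on $S$ by taking
$$F'=x_0+M\Big(\int_S\operatorname{sign}\langle e,\hat\alpha\rangle\,e\,d\pi+\mathcal Z(\pi|_{S^c})\Big).$$
This is a zonoid contained in $F$.

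The loss $\max_F\theta-\max_{F'}\theta$ is the integral of $2|\langle e,\alpha\rangle|$ over those $e\in S$ where $\langle e,\alpha\rangle$ and $\langle e,\hat\alpha\rangle$ have opposite signs. For such $e$,
$$\langle e,\alpha-\hat\alpha\rangle^2\ge(\kappa+|\langle e,\alpha\rangle|)^2\ge4\kappa|\langle e,\alpha\rangle| .$$
The loss is therefore at most $t^2/(2\kappa)=t\sqrt d/(2\lambda)$. Moreover,
$$\operatorname{osc}_{F'}\theta=2\int_{S^c}|\langle e,\alpha\rangle|\,d\pi\le2(\kappa k+t\sqrt k)\le4t\sqrt d\,\lambda .$$
So $\Gamma=4t\sqrt d$ is admissible, and Theorem 2 gives the upper bound.

**Lower bound.** Represent $\operatorname{conv}\mathcal A$ as above, with $k=d$. Let $M^+$ be a left inverse of $M$, and let $P$ be an orthogonal projection of rank $d-1$ with $PM^+x_0=0$. Put $W=PM^+/\sqrt d$. By (5), $\|Wx\|\le1$ on $\mathcal A$. The inequality $\mathbb E|\langle a,\xi\rangle|\ge\|a\|/\sqrt2$ [Sza76] gives
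$$w=\frac1{\sqrt d}\int\mathbb E|\langle Pe,\xi\rangle|\,d\pi\ge\frac1{\sqrt{2d}}\int\|Pe\|^2\,d\pi=\frac{d-1}{\sqrt{2d}}\ge\sqrt{d/8}\ge\frac12 .$$
Theorem 1 now applies. ∎

### B.2 Proof of Corollary 3 (Operator-Norm Ball)

Let $\mathcal B_m$ be the unit operator-norm ball of $m\times m$ matrices. The family consists of singletons and the sets $X_0+U\mathcal B_mV^\top$ with $m\le n$, where $U$ and $V$ have orthonormal columns. By an isometric change of coordinates, it suffices to treat $F=\mathcal B_m$.

**Charts.** Take $z\mapsto z/t$ with $t=7\sqrt n$. Clipping singular values shows that $\operatorname{dist}(Z,t\mathcal B_m)^2\le m(\|Z\|_{\rm op}-t)_+^2$. The standard bound $\mathbb P(\|Z\|_{\rm op}>2\sqrt m+x)\le e^{-x^2/2}$ and (2) bound the expectation by $2ne^{-25n/2}\le10^{-4}$.

**Elimination.** Put $\kappa=t\lambda/\sqrt n$. In its singular bases, $tv=\operatorname{diag}(D_1,D_2)$, where $D_1$ holds the singular values above $\kappa$. Keep
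$$F'=\{\operatorname{diag}(I,X_{22}):\|X_{22}\|_{\rm op}\le1\}.$$
Suppose $\|\theta-tv\|_{\rm F}\le t$. Writing $\|\cdot\|_*$ for the nuclear norm,
$$\operatorname{osc}_{F'}\theta=2\|\theta_{22}\|_*\le2(n\kappa+t\sqrt n)\le4t\sqrt n\,\lambda.$$

To bound the loss, change the bases of the second block so that $\theta_{22}\succeq0$; this preserves $F$ and $F'$. Then $\theta=\operatorname{diag}(D_1,\theta_{22})+E$, with $E_{22}=0$ and $\|E\|_{\rm F}\le t$.

For $X\in F$, put $g=\operatorname{tr}(I-X_{11})\ge0$. Row $i$ and column $i$ of $X-I$ each have squared norm at most $2(1-X_{ii})$. The entries of $X-I$ outside the second diagonal block therefore have squared norm at most $4g$, and
$$\langle X-I,\theta\rangle\le-\kappa g+2t\sqrt g\le t^2/\kappa=t\sqrt n/\lambda .$$
Since $I\in F'$, the value $\Gamma=4t\sqrt n=28\sqrt d$ is admissible.

**Lower bound.** Take $W=\mathrm{id}/\sqrt n$. The singular values $\sigma_i$ of a random sign matrix satisfy $\sum_i\sigma_i^2=n^2$ and $\mathbb E\sum_i\sigma_i^4\le2n^3$. Hölder's inequality gives $\mathbb E\sum_i\sigma_i\ge n^3/\sqrt{2n^3}$, so $w\ge\sqrt{d/2}$. Theorems 1 and 2 complete the proof. ∎
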